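# On the Minimax Computation-Communication Trade-Off in Fixed Dimension with Two Local Batches per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, which budgets of communication steps, stochastic gradients and transmitted bits suffice to minimize a $\mu$-strongly convex average of arbitrarily heterogeneous convex functions over a network. The dimension $p\ge2$ and the strongly connected graph are fixed. The nodes know a ball containing the minimizer and a bound $\Delta_0$ on the optimality gap in that ball. The lower bound holds for all randomized protocols, and the upper bound needs no smoothness constant. For example, with $KD$ steps on an undirected graph of diameter $D$, unrestricted messages and gradient variance $\sigma^2\ge\mu\Delta_0$, accuracy $\varepsilon$ costs

$$\tilde\Theta\Big(\frac{\sigma^2}{\mu\varepsilon}\Big(\frac{\Delta_0}{\varepsilon}\Big)^{1/((1+2/p)^K-1)}\Big)$$

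gradients per node. Two consecutive batches of local gradients per round attain the whole frontier. On the complete graph with fixed $K$, one batch per round is polynomially worse, both without noise and, for $p\ge3$, in the noisy regime above.

## I. Introduction

A network that learns from local data spends both computation and communication, and one would like to know the exchange rate between them. We study this question for $n$ nodes that solve

$$\min_{x\in\mathbb R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)],\tag{1}$$

where the distributions $\mathcal D_i$ may be unrelated.

Huang and Xu [1] approached the question through FlexGT, a version of stochastic gradient tracking [2] with $d_1$ gossip steps and $d_2$ local updates per round. They bounded both costs and tuned $(d_1,d_2)$ against a weighted sum of the bounds. An accelerated version and its Pareto-optimal parameters appear in [3]. These trade-offs concern one family of algorithms. They leave open which trade-offs the problem itself forces.

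Accelerated decentralized methods use a number of communication steps proportional to $\sqrt{L/\mu}\log(1/\varepsilon)$ for $L$-smooth objectives [4], [5], with further logarithms in the stochastic case [6]. Matching lower bounds use very high dimension and restricted classes of algorithms [4], [7], [8]. In that regime accelerated minibatch SGD is optimal under arbitrary heterogeneity, so sequential local computation does nothing beyond reducing variance [8], [9]. These bounds do not apply when the dimension is fixed and the accuracy increases, as is natural in sensing and control.

The closest work in fixed dimension is that of Duchi, Ruan and Yun [10], who study one objective queried in nonadaptive batches. Exponents of the form $1-(p/(p+2))^K$, nested hard instances and a doubly logarithmic number of batches already appear there. Their model excludes local updates, which let a node query adaptively between communications. Bit constraints in low dimension have been studied for two-party optimization [11], one-shot learning [12] and multi-round linear programming [13].

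Our contributions, for fixed $p\ge2$ and a fixed graph, are as follows.

**i)** We characterize the feasible budgets of communication steps, gradients and bits, up to polylogarithmic factors in the last two. The characterization covers every noise level and every strongly connected directed graph. It involves neither the spectral gap nor, once $\Delta_0$ is given, the smoothness constant.

**ii)** We show that two sequential batches of local gradients per round attain this frontier. The main tool is a procedure that sketches an arbitrary convex function from two batches of noisy gradients.

**iii)** We show that on the complete graph, with a fixed number of rounds, every method using one batch per round needs polynomially more gradients. This holds for $\sigma=0$, and for $\sigma^2\ge\mu\Delta_0$ when $p\ge3$. Thus local updates improve the minimax rate without any similarity between the nodes.

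**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the closed unit ball, and $E^\circ$ for the polar of a centered ellipsoid $E$. The minimizer of $f$ is $x^*$, and $f^*=f(x^*)$. Set

$$\theta=\frac p{p+2},\qquad\Lambda=\log\frac{e\Delta_0}{\varepsilon},\qquad\Omega=3p\,\mathbb B.$$

Unless stated otherwise, $c,C>0$ depend only on $(n,p)$ and may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide factors $C\Lambda^C$.

## II. Problem Formulation and Algorithm Design

Throughout, $p\ge2$ and $n\ge2$.

**Assumption 1 (Convexity).** Each $f_i$ is convex and differentiable on $\mathbb R^p$, and $f$ is $\mu$-strongly convex.

**Assumption 2 (Bounded variance).** A call to the oracle of node $i$ at $x$ uses a fresh independent sample. It returns a vector $g$ with $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma^2$.

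**Assumption 3 (Graph connectivity).** The directed graph $\mathcal G$ is strongly connected.

**Assumption 4 (Initialization).** The nodes are given a ball $x_0+r_0\mathbb B$ that contains $x^*$ and on which $f-f^*\le\Delta_0$.

The setting of [1] satisfies Assumptions 1–3. If $f$ is $L$-smooth and $\|x_0-x^*\|\le r_0$, then Assumption 4 holds with $\Delta_0=2Lr_0^2$.

An *$(R,T,B)$-protocol* runs for steps $t=0,\dots,R-1$. In each step, every node calls its oracle, possibly adaptively, and then sends messages to its out-neighbors. After the last step, node $i$ outputs $\hat x_i$. In total, each node makes at most $T\ge1$ calls and sends at most $B\ge1$ bits, in messages whose lengths are fixed in advance. The value $B=\infty$ allows arbitrary messages.

The protocol may be randomized and may depend on $\mathcal G,\mu,\sigma,\Delta_0$ and the ball. Arithmetic is free. The protocol is *$\varepsilon$-accurate* if, on every instance, $\max_if(\hat x_i)-f^*\le\varepsilon$ with probability at least $3/4$.

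A *batch* is a set of calls whose query points are chosen before any of their answers is seen. A protocol has *depth* $d_2$ if each node uses at most $d_2$ batches per step. A local update of FlexGT is a batch of size one, and minibatch methods have depth one.

Let $\operatorname{dist}(i,j)$ be the length of a shortest path from $i$ to $j$, and define

$$D_k=\max_{i_0,\dots,i_k}\sum_{l=1}^k\operatorname{dist}(i_{l-1},i_l),\qquad K=\max\{k\ge0:D_k\le R\}.\tag{2}$$

On an undirected graph of diameter $D$, we have $K=\lfloor R/D\rfloor$.

Our method maintains a common ellipsoid $\bar x+A\mathbb B$. In each round, a node subtracts an estimate of its own gradient at $\bar x$, as in gradient tracking. It then describes what remains by a list of points lying above its graph. Put $V=3p(n+p)$.

---

**Algorithm 1: Sketch exchange**

**Initialization:** levels $\Delta_0>\Delta_1>\cdots$ and $(\bar x,A)=(x_0,r_0I)$.

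For round $k=1,2,\dots$, each node $i$ does the following.

1. Set $\zeta=\Delta_k/(36V\Delta_{k-1})$ and $F_i(u)=(f_i(\bar x+Au)-f_i(\bar x))/\Delta_{k-1}$.
2. Estimate $\nabla F_i(0)$ to within $1$ and round it to $y_i\in\mathbb Z^p$. Put $\phi_i=F_i-\langle y_i,\cdot\rangle$.
3. For $S=V,2V,4V,\dots$, up to the first value $S_{\max}\ge2V/\zeta$, run Algorithm 2 on $\phi_i/S$ with accuracy $\zeta$. Collect the pairs $(x,Sv)$, over all returned $(x,v)$, in a list $\mathcal L_i$.
4. Send $\mathcal L_i$, and $y_i$ modulo $2n(p+1)+1$, to all nodes along shortest paths.
5. When all lists have arrived, form
$$U_j=\sup\{a:\ a\text{ affine},\ a(x)\le v\ \ \forall(x,v)\in\mathcal L_j\},\qquad U=\frac1n\sum_j\big(U_j+\langle y_j,\cdot\rangle\big).$$
6. Let $u'+A'\mathbb B$ be the John ellipsoid of $\{U\le\min U+24V\zeta\}$ in its affine hull. Set $(\bar x,A)\leftarrow(\bar x+Au',AA')$. If $U\equiv+\infty$, keep the old pair.

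**Output:** $\bar x$.

---

The sketch uses the following parameters, where $\delta$ is a failure probability and $C_2,C_3$ are sufficiently large constants:

$$\ell=\log\frac e{\zeta\delta},\quad\eta=\frac\zeta{C_2\ell},\quad h=\sqrt\eta,\quad N=\lceil h^{-p}\rceil,$$

$$C_0=(3p+2)^2,\qquad Q=[-3pC_0,3pC_0]^p.$$

A *path* is a sequence of equally spaced points $x_l=x_0+ld$.

---

**Algorithm 2: Two-batch sketch of a convex function $\psi$**

Run $\lceil C_3\ell^3\rceil$ independent trials in parallel, and return all recorded pairs.

1. **First batch.** Draw independent sets $X,Y$, each of $N$ uniform points in $\Omega$. At every $x\in X\cup Y\cup\{0\}$, obtain an estimate $\hat g(x)$ of $\nabla\psi(x)$ to within $h$. The *label* of $x$ is $z(x)=x+\hat g(x)$. The *anchors* are the points of $Y\cup\{0\}$ whose labels lie in $Q$.
2. **Tree paths.** Subdivide $Q$ dyadically until the side length lies in $[h,2h)$. For each cube containing anchor labels, choose one of these anchors as its representative, taking $0$ for $Q$. Join the representative of a cube of side $H$ to those of its children by paths of $\lceil H^2/\eta\rceil$ steps. At the last level, join it in this way to every anchor of its cube.
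3. **Rays.** For each power of two $m\in[1,C_0/\eta]$, repeat the following $\lceil N/m\rceil$ times. Draw $z'$ uniformly from $Q$ and set
$$P(z')=\{w\in\Omega:\langle z(x)-z',w-x\rangle<0\ \ \forall x\in X\}.$$
Draw a uniform anchor $a\in P(z')$ and a uniform point $w\in P(z')$. If both draws are possible and $\|w-a\|^2\le8m\eta$, add the path $a+\frac lm(w-a)$, $0\le l\le2m$.
4. **Second batch.** On every path, estimate each partial sum $\sum_{j=1}^l\langle\nabla\psi(x_j),d\rangle$ to within $\eta$, and add $\eta$ to the estimate. For each point $x$ of a ray, let $v$ be the total of these numbers along the route from $0$ through the tree to the anchor and then to $x$.
5. **Rounding.** Keep the pairs with $x\in\Omega$ and $|v|\le C_0$. For each, record a point of $(\eta/\sqrt p)\mathbb Z^p$ lying in $(1-\eta)x+\eta\mathbb B$, together with $(1-\eta)v+\eta$ rounded up to a multiple of $\eta$.

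---

**Remark 1.** All estimates are medians of means with sample sizes fixed in advance. The points of the first batch do not depend on $y_i$, so Step 2 of Algorithm 1 can be included in that batch, using separate samples. A round therefore uses two batches. They are large when $K$ is small, and the method is intended to establish what is achievable.

## III. Main Results

The trade-off is described by the increasing map

$$\Psi(\Delta)=\max\Big\{\frac{\Delta}{\min\{T,B\}^{2/p}},\ \ \Delta^\theta\Big(\frac{\sigma^2}{\mu T}\Big)^{1-\theta}\Big\}.\tag{3}$$

Let $\mathcal E_k(T,B)$ be the result of applying $\Psi$ to $\Delta_0$ a total of $k$ times. In all statements, Assumptions 1–4 hold and $K$ is given by (2).

**Theorem 1.** If $\mathcal E_K(T,B)\le\varepsilon<\Delta_0$, then Algorithm 1 gives an $\varepsilon$-accurate $(R,\tilde O(T),\tilde O(B))$-protocol of depth two. Its failure probability is at most $\varepsilon/(4\Delta_0)$.

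**Theorem 2.** Let $\varepsilon\le c\Delta_0$. If an $(R,T,B)$-protocol of any depth is $\varepsilon$-accurate, then

$$\mathcal E_K(C\Lambda^3T,\ C\Lambda^3B)\le\varepsilon.$$

This remains true if accuracy is required only on instances with $\mu I\preceq\nabla^2f_i\preceq3\mu I$ and additive Gaussian noise.

**Theorem 3.** Let $\mathcal G$ be complete, so that $R=K\ge1$. There is $c=c(n,p,K)>0$ such that, for $\varepsilon\le c\Delta_0$, every $\varepsilon$-accurate protocol of depth one satisfies

$$T\ge c\Big(\frac{\Delta_0}\varepsilon\Big)^{p/K}\qquad\text{if }\sigma=0,$$

$$T\ge c\,\frac{\sigma^2}{\mu\Delta_0}\Big(\frac{\Delta_0}\varepsilon\Big)^{1/\left(1-(1-1/p)\theta^{K-1}\right)}\qquad\text{if }\sigma^2\ge\mu\Delta_0.$$

The hard instances are smooth, with condition numbers that grow as $\varepsilon\to0$.

*Proof.* See Section IV-B for all three theorems.

**Corollary 1.** Let $B=\infty$, $K\ge1$ and $\varepsilon\le c\Delta_0$. The least number of gradients per node for accuracy $\varepsilon$ is

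$$\tilde\Theta\Big(\Big(\frac{\Delta_0}\varepsilon\Big)^{p/(2K)}\Big)\quad\text{if }\sigma=0,\qquad\tilde\Theta\Big(\frac{\sigma^2}{\mu\Delta_0}\Big(\frac{\Delta_0}\varepsilon\Big)^{1/(1-\theta^K)}\Big)\quad\text{if }\sigma^2\ge\mu\Delta_0.\tag{4}$$

On an undirected graph, the following also hold as $\varepsilon/\Delta_0\to0$.

(a) Let $\sigma^2\ge\mu\Delta_0$ and $T=\Lambda^q\sigma^2/(\mu\varepsilon)$, with $q$ fixed and sufficiently large. The least number of communication steps is

$$(1+o(1))\,\frac{D\log\log(\Delta_0/\varepsilon)}{\log(1+2/p)}.$$

(b) Let $\sigma=0$, and let weights $\omega_1,\omega_2$ satisfy $\log\Lambda\ll\log(\omega_1/\omega_2)\ll\Lambda$. The minimum of $\omega_1R+\omega_2T$ over all $\varepsilon$-accurate protocols is

$$(1+o(1))\,\frac{\omega_1\,pD\Lambda}{2\log(\omega_1/\omega_2)}.$$

*Proof.* Write $s=\sigma^2/(\mu T)$. If $\sigma=0$, then $\mathcal E_K=\Delta_0T^{-2K/p}$. In general $\mathcal E_K\ge\Delta_0^{\theta^K}s^{1-\theta^K}$. Equality holds when $s\le\Delta_0\le\sigma^2/\mu$, because then $\Delta/s\le T$ at every iterate and the second term of (3) dominates. Theorems 1 and 2 now give (4).

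For (a), the second expression in (4) exceeds $\sigma^2/(\mu\varepsilon)$ by the factor $(\Delta_0/\varepsilon)^{1/((1+2/p)^K-1)}$. This factor is bounded when $(1+2/p)^K\ge\Lambda$. It is polylogarithmic only if $(1+2/p)^K$ is at least a constant times $\Lambda/\log\Lambda$.

For (b), take $T=\omega_1/\omega_2$ in (4) to get the upper bound. Any cheaper protocol has $T\le\Lambda\omega_1/\omega_2$, and (4) then gives the matching bound on $K$. ∎

**Remark 2.** Without noise, the second batch replaces the number of gradients by roughly its square root. With noise, it strictly lowers the exponent for every $K$ when $p\ge3$, because then $1-1/p>\theta$. Further batches save at most polylogarithmic factors.

Theorems 1 and 2 also apply to the mean squared distance used in [1]. Projecting the output of Algorithm 1 onto the initial ball gives $\mathbb E\|\hat x_i-x^*\|^2\le10\varepsilon/\mu$, since $r_0^2\le2\Delta_0/\mu$. Conversely, the instances of Theorem 2 are $3\mu$-smooth, so Markov's inequality converts a mean squared guarantee into $\varepsilon$-accuracy.

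**Remark 3.** The constants depend on $n$ and at least exponentially on $p$. The results therefore do not address linear speedup in $n$ or high dimension. The minimax class is specified by $(\mu,\sigma,\Delta_0)$. If $L\ge3\mu$ and $r_0$ are prescribed instead, Theorem 1 applies with $\Delta_0=2Lr_0^2$ and Theorem 2 with $\Delta_0=6\mu r_0^2$. The bounds then match up to an additional power of $L/\mu$.

## IV. Convergence Analysis

### A. Key Lemmas

**Lemma 1 (Bounding the sketch error).** Let $\psi$ be convex and differentiable, with $\psi(0)=0$ and $\psi\le1$ on $\mathbb B$. Suppose its gradient oracle has variance at most $\varsigma^2$, and let $\zeta,\delta\in(0,1)$. Algorithm 2 makes at most $C\ell^C\zeta^{-p/2}(1+\varsigma^2/\zeta)$ calls. It returns a list $\mathcal L\subset\Omega\times\mathbb R$ encoded in at most $C\ell^C\zeta^{-p/2}$ bits. With probability at least $1-\delta$, every $(x,v)\in\mathcal L$ satisfies $v\ge\psi(x)$, and

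$$\min_{(x,v)\in\mathcal L}\{v-\langle y,x\rangle\}\le\min_{x\in\Omega}\{\psi(x)-\langle y,x\rangle\}+\zeta\qquad\text{for all }y\in\mathbb B.\tag{5}$$

*Proof.* See Appendix B-1.

Call $(\bar x,A)$ a *$\Delta$-frame* if $f-f^*\le\Delta$ on $\bar x+A\mathbb B$ and $x^*\in\bar x+A\Omega$. The matrix $A$ may be singular.

**Lemma 2 (Bounding the optimality gap).** Suppose round $k$ starts from a $\Delta_{k-1}$-frame and the estimates in Step 2 are accurate. Then each $\phi_i/S$ satisfies the hypotheses of Lemma 1 with $\varsigma^2=2\sigma^2/(\mu\Delta_{k-1})$. If all sketches succeed, every node ends the round with the same $\Delta_k$-frame.

*Proof.* See Appendix B-2.

The lower bound uses a random instance. Fix radii $r_0,\dots,r_K$ with $r_{k+1}\le r_k/4$, and a small constant $\alpha=\alpha(n,p)\le1/4$. For $k<K$, let $\mathcal U_k$ be a maximal $2r_{k+1}$-separated subset of $\alpha r_k\mathbb B$. Comparing volumes shows that its size $M_k$ satisfies

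$$\Big(\frac{\alpha r_k}{2r_{k+1}}\Big)^p\le M_k\le\Big(1+\frac{\alpha r_k}{r_{k+1}}\Big)^p.\tag{6}$$

Let $\mathcal U_K=\{\pm\alpha r_Ke_1\}$ and $M_K=2$.

A *cell* $v$ of level $k$ is an open ball of radius $r_k$ with center $c_v$. The root has level $0$ and center $0$. For $k<K$, the children of $v$ have centers $c_v+u$ with $u\in\mathcal U_k$. They are disjoint and lie within distance $r_k/2$ of $c_v$.

Every cell of level $k$ draws an independent uniform *pointer* $u_v\in\mathcal U_k$. Following the pointers from the root gives cells $v_0,\dots,v_K$.

Fix a smooth function $\chi$ that equals $1$ on $\frac12\mathbb B$ and is supported inside the open unit ball. Let $i_0,\dots,i_{K+1}$ attain $D_{K+1}$ in (2). Consecutive nodes in this sequence differ, since otherwise we could delete a repetition and append another node. Define

$$b_v(x)=\langle u_v,x-c_v\rangle\,\chi\Big(\frac{x-c_v}{r_k}\Big),\qquad f_i(x)=\mu\|x\|^2-2\mu n\sum_{k\le K:\,i_k=i}\ \sum_{v\text{ of level }k}b_v(x).\tag{7}$$

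The oracles add noise $\mathcal N(0,\sigma^2I/p)$.

**Lemma 3 (Bounding the success probability).** For sufficiently small $\alpha$, the functions (7) satisfy $\mu I\preceq\nabla^2f_i\preceq3\mu I$, and $x^*=c_{v_K}+u_{v_K}$. Every $(R,T,B)$-protocol with $R<D_{K+1}$ satisfies

$$\mathbb P\big(\|\hat x_{i_{K+1}}-x^*\|<\alpha r_K\big)\le\frac12+\sum_{k=1}^K\sqrt{\frac{I_k}{M_{k-1}}},$$

where $I_k=C\min\{B,\ T\log M_k,\ T\mu^2r_k^2/\sigma^2\}$.

*Proof.* See Appendix B-3.

### B. Proofs of Main Results

#### 1) Proof of Theorem 1

Put $s=\sigma^2/(\mu T)$. Since $\Psi(\Delta)\ge\min\{\Delta,s\}$, the hypothesis implies $s\le\varepsilon$. Use the levels

$$\Delta_k=\max\big\{\varepsilon,\ \min\{\Psi(\Delta_{k-1}),\Delta_{k-1}/2\}\big\},$$

and stop on reaching $\varepsilon$. By monotonicity of $\Psi$, this takes at most $\min\{K,2\Lambda\}$ rounds.

Let $N_k=(\Delta_{k-1}/\Delta_k)^{p/2}$. If $\Delta_k\ge\Psi(\Delta_{k-1})$, then $N_k\le\min\{T,B,\Delta_k/s\}$. Otherwise $N_k\le2^{p/2}$. Since $s\le\Delta_k$, both cases give

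$$N_k\le CB,\qquad N_k\Big(1+\frac{\sigma^2}{\mu\Delta_k}\Big)\le CT.\tag{8}$$

The initial pair is a $\Delta_0$-frame. The whole run contains at most $C\Lambda^2$ sketches and estimates of $\nabla F_i(0)$. Give each the failure probability $\delta=\varepsilon/(C\Lambda^2\Delta_0)$. By Lemmas 1 and 2, the final pair is an $\varepsilon$-frame with the stated probability. Its center is then $\varepsilon$-optimal.

In round $k$, each node makes $\tilde O(N_k(1+\sigma^2/(\mu\Delta_k)))$ calls. It sends $\tilde O(N_k)$ bits, including those it relays. Summing (8) over the rounds gives the claimed budgets.

Node $j$ completes round $k$ at time

$$t_k(j)=\max_i\{t_{k-1}(i)+\operatorname{dist}(i,j)\},\qquad t_0(j)=0.$$

This is the maximum in (2) restricted to $i_k=j$. Hence $t_K(j)\le D_K\le R$. Prepending a node to a maximizing sequence shows that $t_k(j)>t_{k-1}(j)$. Each step therefore contains at most one round's calls, and the depth is two. ∎

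#### 2) Proof of Theorem 2

Let $\Gamma=C'\Lambda^3$ with $C'$ sufficiently large. Put

$$\Delta_k=\mathcal E_k(\Gamma T,\Gamma B),\quad s=\frac{\sigma^2}{\mu\Gamma T},\quad\gamma=\frac{12}{\alpha^2},\quad\gamma'=(16\gamma)^{1/(1-\theta)}.$$

Suppose that $\Delta_K>\varepsilon$. We show that the protocol is not $\varepsilon$-accurate.

The initial ball is $r_0\mathbb B$ with $r_0^2=\Delta_0/(6\mu)$. It satisfies Assumption 4 for every $3\mu$-smooth $f$ whose minimizer it contains.

*Case 1: $\varepsilon\le\gamma's$.* Give all nodes the function $\mu\|x\mp re_1\|^2$, with a common random sign and $r^2=2\varepsilon/\mu\le r_0^2$. An $\varepsilon$-optimal point identifies the sign. The Kullback–Leibler divergence between the two laws of all oracle answers is at most

$$nT\,\frac{p(4\mu r)^2}{2\sigma^2}\le\frac{16np\gamma'}\Gamma.$$

By Pinsker's inequality, the success probability is below $3/4$.

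*Case 2: $\varepsilon>\gamma's$.* The levels decrease and exceed $\varepsilon$. By (3), $\Delta_{k-1}/\Delta_k\ge16\gamma$ for $1\le k\le K$. In particular, $K\le\Lambda$.

Use (7) with $r_k^2=\gamma\Delta_k/(6\mu)$ for $k\ge1$. One of the two terms in (3) attains the maximum, so

$$\Big(\frac{\Delta_{k-1}}{\Delta_k}\Big)^{p/2}\ge\Gamma\min\Big\{T,\ B,\ \frac{T\mu\Delta_k}{\sigma^2}\Big\}.$$

By (6), $M_{k-1}$ is at least $c$ times the left side, and $\log M_k\le C\Lambda$. Thus $I_k/M_{k-1}\le C\Lambda/\Gamma$. The sum in Lemma 3 is at most $\Lambda\sqrt{C\Lambda/\Gamma}\le1/8$.

With probability at least $3/8$, some output therefore has gap at least $\mu\alpha^2r_K^2/2$. This quantity equals $\Delta_K$ if $K\ge1$, and $\Delta_0/\gamma$ if $K=0$. Both exceed $\varepsilon$. ∎

#### 3) Proof of Theorem 3

Constants may depend on $K$ in this proof. All nodes receive the same function, built from nested cones.

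*Construction.* Take radii $r_0,\dots,r_K$ and slopes $g_0,\dots,g_{K+1}$ with

$$r_0^2=\frac{\Delta_0}{8\mu},\quad g_0=\mu r_0,\quad r_{k+1}\le\frac{r_k}{100},\quad\mu r_k\le g_k,\quad g_{k+1}\le\frac{g_k}2,\quad g_{K+1}=\frac{g_K}2.$$

Define $\mathcal U_k$ as before, with $\alpha=1/100$, and draw independent uniform $u_k\in\mathcal U_k$. Starting from $c_0=0$ and $\beta_0=0$, set $c_{k+1}=c_k+u_k$ and $\beta_{k+1}=\beta_k+g_kr_k/8$. Let

$$\varphi_k(x)=\frac\mu2\|x-c_k\|^2+g_k\|x-c_k\|+\beta_k,\qquad G_k=\max_{j\le k}\varphi_j.$$

Write $\varrho=\|x-c_k\|$. If $\varrho\ge r_k/2$, then $\|u_k\|\le\varrho/50$ and $\mu\|u_k\|\le g_k/100$, so

$$\varphi_{k+1}(x)-\varphi_k(x)\le g_k\varrho\,(0.011+0.51-1+0.25)<0.$$

If $\varrho\le r_k/20$, then $\varphi_k(x)<\beta_{k+1}\le\varphi_{k+1}(x)$. Also $c_{k+1}+2r_{k+1}\mathbb B\subset c_k+\frac{r_k}{20}\mathbb B$ for $k<K$. These facts have three consequences.

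- $G_{K+1}=G_k$ outside $c_k+\frac{r_k}2\mathbb B$.
- On $c_k+2r_k\mathbb B$, only indices $j\ge k$ are active. Both $G_k$ and $G_{K+1}$ are therefore $4g_k$-Lipschitz there.
- $G_{K+1}(x)\ge G_{K+1}(c_{K+1})+g_{K+1}\|x-c_{K+1}\|$ for all $x$.

Let $\tilde G_k$ be the convolution of $G_k$ with a smooth symmetric probability density supported in $\frac{r_K}{4000}\mathbb B$. The instance is $f_i=\tilde G_{K+1}$, which is smooth and $\mu$-strongly convex.

Convolution does not decrease a convex function, and it raises the value at $c_{K+1}$ by at most $g_Kr_K/1000$. Thus $x^*\in r_0\mathbb B$, and the gap on this ball is at most $8g_0r_0=\Delta_0$. Moreover, every $x$ with $\langle x-c_K,u_K\rangle\le0$ has gap at least $g_Kr_K/250$.

*An ideal experiment.* Answer the calls of step $k-1$ according to $\tilde G_k$, for $1\le k\le K$. The outputs and $c_K$ are then independent of $u_K$. A given output thus has gap at least $g_Kr_K/250$ with probability at least $1/2$.

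Because the depth is one, the query points of step $k-1$ and the center $c_{k-1}$ are jointly independent of $u_{k-1}$. The expected number of these points at distance less than $r_k$ from $c_k$ is at most $nT/M_{k-1}$. At such points, the real and ideal gradients differ by at most $8g_k$. Elsewhere they agree.

*The case $\sigma=0$.* Take $g_k=2^{-k}g_0$ and $r_{k-1}/r_k=CT^{1/p}$. By (6), the two experiments coincide with probability at least $7/8$. Accuracy therefore requires $\varepsilon\ge g_Kr_K/250\ge c\Delta_0T^{-K/p}$.

*The case $\sigma^2\ge\mu\Delta_0$.* First assume $T\ge\sigma^2/(\mu\Delta_0)$. Put $\omega=\sigma^2/(\Gamma\mu\Delta_0T)$ for a large constant $\Gamma$, and choose

$$r_k=r_0\,\omega^{(1-\theta^k)/2},\quad g_k=\mu r_k\quad(k<K),\qquad r_K=r_{K-1}\,\omega^{\theta^{K-1}/p},\quad g_K=g_{K-1}/2.$$

Using $p(1-\theta)/2=\theta$, we get $Tg_k^2/\sigma^2\le(r_{k-1}/r_k)^p/\Gamma$ for $1\le k\le K$. The divergence of the ideal experiment from the real one is therefore at most

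$$\sum_{k=1}^K\frac{nT}{M_{k-1}}\cdot\frac{p(8g_k)^2}{2\sigma^2}\le\frac C\Gamma.$$

By Pinsker's inequality, accuracy requires

$$\varepsilon\ge g_Kr_K/250\ge c\,\Delta_0\,\omega^{1-(1-1/p)\theta^{K-1}},$$

which is the claim. A protocol with a smaller budget also has budget $\sigma^2/(\mu\Delta_0)$. The same inequality excludes it once $\varepsilon/\Delta_0$ is small. ∎

**Remark 4.** Several ingredients are classical. Approximating a convex set through the nearest points to a net is due to Dudley [14] and to Bronshteyn and Ivanov [15]. Shrinking a region by sampled constraints is in the spirit of Clarkson [16]. Estimation along a dyadic tree is used in [12], and Lemma 3 adapts pointer chasing [17] to nested instances like those of [10].

The step that makes two batches sufficient is the volume product (11) below. A near-minimizing set that is hard to hit in space remains relevant for a correspondingly large set of slopes.

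## V. Numerical Illustration

The table evaluates our formulas at $p=10$, the dimension used in the experiments of [1]. It reports no simulations. Each entry is an exponent of $\Delta_0/\varepsilon$ in the number of gradients on the complete graph.

| Rounds $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\sigma=0$, depth one (lower bound) | 10 | 5 | 3.33 | 2 | 1 |
| $\sigma=0$, depth at least two | 5 | 2.5 | 1.67 | 1 | 0.5 |
| $\sigma^2=\mu\Delta_0$, depth one (lower bound) | 10 | 4 | 2.67 | 1.77 | 1.21 |
| $\sigma^2=\mu\Delta_0$, depth at least two | 6 | 3.27 | 2.37 | 1.67 | 1.19 |

The second batch helps most when communication is scarce.

## VI. Conclusions

For a fixed dimension $p\ge2$, a fixed network and a given initial gap bound, the recursion (3) describes the minimax trade-off among communication steps, gradients and bits, up to polylogarithmic factors. Two local batches per round attain it, while one batch does not in the regimes identified in Remark 2. The sharp dependence on a growing number of nodes, and the frontier without strong convexity, are not determined here.

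## Appendix

### A. Supporting Lemmas

**Lemma 4 (John [18]).** For a nonempty compact convex set $P\subset\mathbb R^p$, let $o+E$ be its ellipsoid of maximal volume within its affine hull, with $E$ centered at $0$. Then $o+E\subset P\subset o+pE$.

**Lemma 5 (Median of means [19]).** Suppose a random vector of dimension at most $p$ has variance at most $\nu^2$. For $\delta\le1/2$, its mean can be estimated to within $t$, with probability at least $1-\delta$, from $C(1+\nu^2/t^2)\log(1/\delta)$ independent copies.

**Lemma 6 (Bounding empty convex sets).** Let $\pi$ be the uniform distribution on $\Omega$, and let $X,Y$ each consist of $N\ge3$ independent samples from $\pi$. With probability at least $1-2/N$, every convex $P\subset\Omega$ disjoint from $X$ satisfies

$$\pi(P)\le\frac{C\log N}N,\qquad|Y\cap P|\le C\log N.$$

*Proof.* Ellipsoids have VC dimension $O(p^2)$. The relative deviation inequalities [20, Theorem 5.1] show that, with probability at least $1-1/N$, every ellipsoid $E$ satisfies

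$$\tfrac12N\pi(E)-C\log N\le|X\cap E|\le2N\pi(E)+C\log N.$$

The same holds for $Y$. By Lemma 4, $P$ lies between two homothetic ellipsoids with ratio at most $2p$. Apply the lower bound to $X$ and the inner ellipsoid, and the upper bound to $Y$ and the outer one. ∎

### B. Proofs of the Key Lemmas

#### 1) Proof of Lemma 1

The hypotheses give $\|\nabla\psi(0)\|\le1$, and hence $\psi\ge-3p$ on $\Omega$. A large $C_2$ makes $\eta$ smaller than any required constant. Define

$$\Phi_z(x)=\psi(x)+\tfrac12\|x-z\|^2.$$

An accurate label satisfies $\|z(x)-z-\nabla\Phi_z(x)\|\le h$ for every $z$.

*Step 1: integration along paths.* For a path with step $d$, convexity gives, for every $z$,

$$0\le\sum_{j=1}^l\langle\nabla\psi(x_j),d\rangle-\big(\psi(x_l)-\psi(x_0)\big)\le\langle\nabla\Phi_z(x_l)-\nabla\Phi_z(x_0),d\rangle.\tag{9}$$

Indeed, the increment of $\psi$ lies between the left and right Riemann sums, and the quadratic term only increases their difference.

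Suppose the labels are accurate. At the two ends of a tree path in a cube of side $H$, the gradients of $\Phi_z$ differ by at most $CH$. By strong convexity, the ends are at most $CH$ apart. The error in (9) for the whole path is therefore at most $C\eta$.

Every tree path and every ray satisfies $l\|d\|^2\le C\eta$. With one call at each point, each partial sum is thus estimated without bias and with variance at most $C\varsigma^2\eta$.

A trial has $O(N\ell)$ points on rays. Since $p\ge2$, the number of points on its tree paths is at most

$$CN+\sum_HCH^{-p}\lceil H^2/\eta\rceil\le CN\ell.$$

By Lemma 5 and a union bound, $C\ell(1+\varsigma^2/\eta)$ calls per point make all estimates in both batches accurate, except with probability $\min\{\delta/2,1/N\}$. This gives the bound on calls. Each recorded pair takes $O(\ell)$ bits, which gives the bound on bits.

When the estimates are accurate, (9) shows that $v\ge\psi(x)$ before rounding. The total error along the tree to any anchor is at most $C\eta\log(1/\eta)$.

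*Step 2: a sublevel set of the right volume.* Fix $z$ with $\|z\|\le3p+1$. Let $x_z$ minimize $\Phi_z$ on $\Omega$, and put

$$\Phi=\Phi_z-\Phi_z(x_z),\qquad S_t=\{x\in\Omega:\Phi(x)\le t\}.$$

We have $\Phi\le C_0$ on $\mathbb B$. By convexity and strong convexity:

- $S_t\subset x_z+\sqrt{2t}\,\mathbb B$;
- $S_{\lambda t}\subset x_z+\lambda(S_t-x_z)$ for $\lambda\ge1$;
- $S_t$ contains a ball of radius $t/C_0$ when $t\le C_0$.

In particular, $\pi(S_\eta)\le1/N<\pi(S_{C_0})$. Let $m$ be the largest power of two with $\pi(S_{m\eta})\le1/N$, and set $t=m\eta<C_0$. Then

$$\pi(S_t)\ge2^{-p}/N,\qquad\pi(S_{4t})\le4^p/N.$$

Choose $o+E\subset S_t\subset o+pE$ by Lemma 4. The third property above gives $tE^\circ\subset pC_0\mathbb B$.

Put $b=x_z+(o-x_z)/m$, so that $b+E/m\subset S_\eta$. We have $0\le\Phi\le t$ on $o+E$, and $0\le\Phi\le\eta$ on $b+E/m$. The gradient inequality therefore yields

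$$\nabla\Phi(x)\in2tE^\circ\qquad\text{for }x\in\big(o+\tfrac12E\big)\cup\big(b+\tfrac1{2m}E\big).\tag{10}$$

Call a trial *favorable* if all of the following hold:

- its labels are accurate, and the conclusion of Lemma 6 holds;
- $X$ misses $S_{4t}$;
- $Y$ contains a point $a\in(o+\frac12E)\setminus(b+\frac14E)$.

The last set has measure at least $c/N$. The last two events are independent, and each has probability bounded below by a constant. The first fails with probability $O(1/N)$. Hence a trial is favorable with probability at least $c$.

By (10), the label of $a$ has norm at most $3p+2+2pC_0\le3pC_0$. Thus $a$ is an anchor.

*Step 3: many slopes retain $S_t$.* Condition on a favorable trial. Let

$$Z=z+\frac t{8p}E^\circ\subset Q.$$

We claim that $S_t\subset P(z')$ for all $z'\in Z$.

Take $w\in S_t$ and $x\in X$, and write $\Phi(x)=\lambda t$ with $\lambda>4$. Then $x-w\in\lambda(S_t-S_t)\subset2p\lambda E$, so

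$$\Phi_{z'}(x)-\Phi_{z'}(w)\ge(\lambda-1-\lambda/4)\,t>2t.$$

Strong convexity and the accuracy of the label give

$$\langle z(x)-z',w-x\rangle\le\Phi_{z'}(w)-\Phi_{z'}(x)+\eta/2<0,$$

which proves the claim.

The convex set $P(z')$ contains no point of $X$. By Lemma 6, it has volume at most $C\ell/N$ and contains at most $C\ell$ anchors.

*Step 4: a ray reaches $S_\eta$.* For $m\le l\le2m$, let

$$W_l=a+\frac ml(b-a)+\frac1{2l}E.$$

These sets lie in $S_t$ by convexity. If $w\in W_l$, then $\|w-a\|^2\le8t$, so the ray is accepted. Its $l$-th point lies in $b+\frac1{2m}E$.

In the norm with unit ball $E$, the centers of the $W_l$ are at least $1/(16m)$ apart. Their union therefore contains $m$ nonoverlapping translates of $E/(32m)$.

A draw at scale $m$ selects some $z'\in Z$, the anchor $a$ and some $w\in\bigcup_lW_l$ with probability at least

$$c\,t^p\operatorname{vol}(E^\circ)\cdot\frac1\ell\cdot\frac{m^{1-p}\operatorname{vol}(E)\,N}\ell\ \ge\ \frac{c\,m}{N\ell^2}.\tag{11}$$

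Here we used $\operatorname{vol}(E)\operatorname{vol}(E^\circ)=\operatorname{vol}(\mathbb B)^2$, $t=m\eta$ and $\eta^pN^2\ge1$.

There are $\lceil N/m\rceil$ conditionally independent draws at this scale. A trial therefore produces such a ray with probability at least $c/\ell^2$.

On this ray, $d\in2pE/m$. By (10), the error in (9) at its $l$-th point is at most $8p\eta$. With accurate estimates, we obtain a pair $(x,v)$ such that

$$x\in\Omega,\qquad\Phi_z(x)\le\min_\Omega\Phi_z+\eta,\qquad v\le\psi(x)+C\eta\log(1/\eta).\tag{12}$$

*Step 5: all slopes.* Fix an $h$-net of $(3p+1)\mathbb B$ with at most $CN$ points. For large $C_3$, except with probability $\delta/2$, every net point $z$ has such a ray in some trial.

Given $y\in\mathbb B$, let $x_y$ minimize $\psi-\langle y,\cdot\rangle$ on $\Omega$. Choose a net point $z=x_y+y+e$ with $\|e\|\le h$, and take its pair $(x,v)$ from (12). Expanding the squares gives

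$$\psi(x)-\psi(x_y)-\langle y,x-x_y\rangle=\Phi_z(x)-\Phi_z(x_y)-\tfrac12\|x-x_y\|^2+\langle e,x-x_y\rangle\le\tfrac32\eta.$$

This pair is kept, because $-3p\le v\le\Phi_z(0)+1\le C_0$.

Rounding preserves $v\ge\psi(x)$, by convexity and the bound $\psi\le1$ on $\mathbb B$. It keeps $x$ in $\Omega$ and changes $v-\langle y,x\rangle$ by at most $C\eta$. Thus (5) holds with error $C\eta\log(1/\eta)$, which is at most $\zeta$ for large $C_2$. ∎

#### 2) Proof of Lemma 2

Write $\Delta=\Delta_{k-1}$ and $x^*=\bar x+Au^*$ with $u^*\in\Omega$. For $u\in\mathbb B$, both points $\bar x\pm Au$ lie within $\sqrt{2\Delta/\mu}$ of $x^*$. Hence $\|A\|^2\le2\Delta/\mu$, which gives the variance bound.

Let $F=\frac1n\sum_iF_i$ and $F^*=F(u^*)\in[-1,0]$. Since $F(0)=0$ and $F\le1$ on $\mathbb B$, we have $\|\nabla F(0)\|\le1$.

The functions $F_i-\langle\nabla F_i(0),\cdot\rangle$ are nonnegative. Their average is at most $3p$ on $\mathbb B\cup\{u^*\}$, so each is at most $3pn$ there. Also $\|y_i-\nabla F_i(0)\|\le p$. It follows that

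$$\phi_i\le V\ \text{ on }\mathbb B\cup\{u^*\},\qquad\phi_i\ge-V\ \text{ on }\Omega.$$

Lemma 1 therefore applies. Moreover, $\|\sum_iy_i\|\le n(p+1)$, so the transmitted residues determine this sum. All nodes can thus form the same $U$.

Every tangent plane of $\phi_i$ is feasible in the definition of $U_i$, so $U_i\ge\phi_i$. Put $u_\tau=(1-\tau)u^*$. We claim that

$$U_i(u_\tau)\le(1-\tau)\phi_i(u^*)+2\tau V\qquad\text{for }4\zeta\le\tau\le1.\tag{13}$$

Let $a$ be a feasible affine function with slope $y$.

First suppose $\|y\|\le S_{\max}$. Choose a scale $S$ with $\|y\|\le S\le V+2\|y\|$. By (5), $a\le\phi_i+\zeta S$ on $\Omega$. Apply this at $u_\tau+\tau e$, where $e$ is a unit vector with $\langle y,e\rangle=\|y\|$. Convexity gives

$$a(u_\tau)\le(1-\tau)\phi_i(u^*)+\tau V+\zeta S-\tau\|y\|\le(1-\tau)\phi_i(u^*)+2\tau V-2\zeta\|y\|.\tag{14}$$

Now suppose $\|y\|>S_{\max}$, and put $\lambda=S_{\max}/\|y\|$. The function $a'=\lambda a-(1-\lambda)V$ is feasible, because all listed values are at least $-V$. Its slope has norm $S_{\max}$, so (14) gives $a'(u_\tau)\le3V-4V=-V$. Hence $a(u_\tau)\le-V\le(1-\tau)\phi_i(u^*)$. This proves (13).

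Averaging over the nodes yields

$$U\ge F,\qquad U(u_\tau)\le F^*+3\tau V.$$

Thus $F^*\le\min U\le F^*+12V\zeta$. The polytope $\{U\le\min U+24V\zeta\}$ contains $u_{4\zeta}$ and $u_{8\zeta}$. On this polytope,

$$F-F^*\le36V\zeta=\Delta_k/\Delta.$$

The same bound holds on its John ellipsoid $u'+A'\mathbb B$. Finally, Lemma 4 gives

$$u^*=2u_{4\zeta}-u_{8\zeta}\in u'+3pA'\mathbb B.$$

The new pair is therefore a $\Delta_k$-frame. ∎

#### 3) Proof of Lemma 3

*The instance.* We have $\|\nabla b_v\|\le C\alpha r_k$ and $\|\nabla^2b_v\|\le C\alpha$. The Hessian vanishes outside the shell $r_k/2<\|x-c_v\|<r_k$, and these shells are disjoint over all cells. Choosing $\alpha$ so that $\|\nabla^2b_v\|\le1/(2n)$ gives the Hessian bounds.

The point $x=c_{v_K}+u_{v_K}=\sum_ku_{v_k}$ lies only in the cells $v_0,\dots,v_K$, and within half the radius of each. Hence $\nabla f(x)=2\mu(x-\sum_ku_{v_k})=0$.

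By averaging, we may fix the protocol's random seeds. Let $\mathbf u_k$ be the collection of level-$k$ pointers, $\mathbf u_{-k}$ all other pointers, and $\Pi$ all messages.

*Information about one level.* We claim that

$$I(\mathbf u_k;\Pi\mid\mathbf u_{-k})\le I_k.\tag{15}$$

The messages contain at most $nB$ bits. They are also a function of at most $nT$ oracle answers, which we list in causal order.

Given $\mathbf u_{-k}$ and the earlier answers, the next query is determined. Its answer depends on at most one level-$k$ pointer, so it carries at most $\log M_k$ nats about $\mathbf u_k$.

That pointer shifts the Gaussian mean by at most $C\mu r_k$. Comparing with the unshifted Gaussian bounds the same information by $C\mu^2r_k^2/\sigma^2$. The chain rule now gives (15).

*Revealing the messages.* Let $\omega_i$ consist of the pointers in $f_i$ and the noise sequence of node $i$. These inputs are independent. A message from node $i$ is a function of $\omega_i$ and the messages it has received.

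Put $\tau_k=\sum_{l=1}^k\operatorname{dist}(i_{l-1},i_l)$. Let $\Pi_k$ contain the messages sent by each node $i$ at the steps

$$t<\tau_k+\operatorname{dist}(i_k,i).$$

By the triangle inequality:

- $\Pi_k$ contains every message received by the sender of one of its messages before that message was sent;
- $\Pi_{k-1}\subset\Pi_k$;
- $\Pi_k\setminus\Pi_{k-1}$ contains no message from $i_k$, and $\Pi_0$ contains none from $i_0$.

Let $\mathcal F_k=(\Pi_k,v_0,\dots,v_k)$. Reveal its messages in time order, and then its pointers. Each item is a function of the earlier items and a single input $\omega_i$. The inputs therefore remain independent given $\mathcal F_k$.

Furthermore, $\mathcal F_k$ is a function of $\mathcal F_{k-1}$ and the inputs other than $\omega_{i_k}$. This uses the third property and $i_{k-1}\ne i_k$. Consequently, $\omega_{i_k}$ has the same conditional law given $\mathcal F_k$ as given $\mathcal F_{k-1}$.

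*Induction over the levels.* Let $\delta_k$ be the expected total variation distance between the law of $u_{v_k}$ given $\mathcal F_k$ and the uniform law on $\mathcal U_k$. Since $\Pi_0$ is independent of $\omega_{i_0}$, we have $\delta_0=0$.

For a level-$k$ cell $v$, let $e_v\in[0,1]$ be the corresponding distance for the law of $u_v$ given $\mathcal F_{k-1}$. The equality of conditional laws above gives $\delta_k=\mathbb Ee_{v_k}$.

Replacing $v_k$ by a uniform child of $v_{k-1}$ changes this expectation by at most $\delta_{k-1}$. The Cauchy–Schwarz and Pinsker inequalities then give

$$\delta_k\le\delta_{k-1}+\Big(\frac1{2M_{k-1}}\sum_{v\text{ of level }k}I(u_v;\mathcal F_{k-1})\Big)^{1/2}.$$

The pointers are independent, so the sum is at most $I(\mathbf u_k;\mathcal F_{k-1})$. Since $\mathcal F_{k-1}$ is a function of $(\Pi,\mathbf u_{-k})$, this is at most $I_k$ by (15). Therefore

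$$\delta_K\le\sum_{k=1}^K\sqrt{I_k/M_{k-1}}.$$

*The output.* Since $R<\tau_{K+1}$, every message received by $i_{K+1}$ belongs to $\Pi_K$. As $i_{K+1}\ne i_K$, its output is independent of $u_{v_K}$ given $\mathcal F_K$.

The two possible minimizers are $2\alpha r_K$ apart. The output is therefore at distance less than $\alpha r_K$ from the correct one with probability at most $\frac12+\delta_K$. ∎
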